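# COSEL: Choosing the Clusters for Cluster-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-based active learners such as PLAL are handed a cluster tree, and they save labels if that tree suits the task. We ask how many labels it takes to choose the clusters. Given $T$ clusterings of an unlabeled sample, with at most $K$ cells each, the goal is to find one whose label impurity is within a constant factor and an additive $\epsilon$ of the best. For $KT\ge 1/\epsilon$, we show that the number of queries needed is

$$\min\Big\{T+\frac1\epsilon,\ \ \sqrt{\frac{K\ln T}{\epsilon}}+\frac{\ln T}{\epsilon}\Big\}$$

up to factors polylogarithmic in $K/\epsilon$. This improves on testing the candidates separately, which costs about $T/\epsilon$, and on the optimal passive bound $(\sqrt{K\ln T}+\ln T)/\epsilon$. As a consequence, if the data is Probabilistically Lipschitz under an unknown one of $T$ representations, then not knowing which one increases the label complexity only additively.

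**Keywords:** learning theory, active learning, label complexity, model selection

## 1. Introduction

An active learner sees an unlabeled sample and pays only for the labels it asks for. A simple way to profit from this freedom is to cluster the sample, query a few points in each cluster, and copy their labels to the rest. Urner, Wulff and Ben-David (2013) gave a rigorous account of this strategy. Their procedure PLAL descends a spatial tree, and it provably saves labels under *Probabilistic Lipschitzness* (PL), the assumption that few points lie close to points of the opposite label.

Closeness depends on how the data is represented, and PLAL takes its tree as an input. A learner may have many trees to choose from, say one for each small subset of the features or one for each of several embeddings. Which of them suits the task depends on the labels. We therefore ask: *how many labels does it take to choose the clusters?*

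Suppose that cutting the candidate trees yields $T$ clusterings with at most $K$ cells each. Once we know one that is pure up to error $\epsilon$, we can label the sample with $K$ queries. There are two known ways to find it. We can test each candidate on random pairs of points from its cells, using about $T/\epsilon$ labels. Or we can draw one labeled sample and look for conflicting labels within cells, using $(\sqrt{K\ln T}+\ln T)/\epsilon$ labels. For $K=T=1/\epsilon$ these costs are roughly $\epsilon^{-2}$ and $\epsilon^{-3/2}$. Either way, choosing the clusters is much more expensive than using them.

Our main results show that both costs can be reduced, with no assumption on the labels. The procedure COSEL (committee-based selection) comes within a factor $1+\gamma$ and an additive $\epsilon$ of the best impurity with $O(\sqrt{K\ln T/\epsilon}+\ln T/\epsilon)$ queries. A second procedure, based on random walks, estimates all $T$ impurities with $\tilde O(T+1/\epsilon)$ queries. We prove that the better of the two is optimal up to logarithmic factors. For learning under PL, this means that the cost of finding the right representation is often of lower order than the cost of learning with it.

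Section 3 defines the selection problem. Section 4 presents and analyzes the two procedures. In Section 5 we prove the matching lower bound and derive the consequences for learning under PL. Three technical proofs are deferred to the appendix.

## 2. Related Work

Labeling a sample along a hierarchical clustering was proposed by Dasgupta and Hsu (2008) and analyzed under PL by Urner et al. (2013). Kpotufe et al. (2015) allow the hierarchy to depend on the data, and Kontorovich et al. (2016) actively select the scale of a nearest neighbor rule. These works use a single hierarchy or metric.

Model selection for active learning has been treated by dividing the budget among the models (Balcan et al., 2010) and for nested classes (Hanneke, 2011). Consider the class of labelings that are constant on the cells of one of our $T$ clusterings. For this class, the general bounds of Hanneke and Yang (2015) give about $\min\{KT,(K+\ln T)/\epsilon\}$ labels in the realizable case. We obtain $O(K+\ln T/\epsilon)$.

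The closest earlier result is due to Beretta, Harms and Koch (2025). They show that selecting the $k$ relevant features of a junta from random examples takes $\Theta((\sqrt{K\ln T}+\ln T)/\epsilon)$ examples, where $K=2^k$ and $T$ is the number of feature sets. Their upper bound applies to any family of clusterings that contains a pure one. Like them, we count collisions within cells. Queries let us reduce the first term by a factor $\sqrt{1/\epsilon}$, and we do not need a pure candidate. Junta testers with membership queries (Blais, 2009) are much cheaper, but they query points outside the sample. Assessing a single local rule by querying nearby pairs goes back to Balcan et al. (2012) and Blum and Hu (2018).

COSEL combines importance weighting (Beygelzimer et al., 2009), the committee theorem of Jiang, Munagala and Wang (2020), and the lower-tail argument of Janson (1990). Our second procedure bisects paths to find label changes, as do Dasarathy et al. (2015). For monotone Boolean functions, Ron et al. (2011) estimate the total influence from endpoints of random walks, and Rubinfeld and Vasilyan (2019) bisect such walks. A recent preprint (arXiv:2612.48966) distinguishes maximum influence $\epsilon$ from $\epsilon/k$ among $T$ variables with $O(T/(k\epsilon))$ queries. Influences are, up to a factor 2, a special case of our impurities. Our estimator needs neither monotonicity nor a product structure.

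## 3. Definitions

**Pools and clusterings** A *pool* is a finite set $X$ with known positive probability weights $\mu$, such as an unlabeled sample with its empirical weights. Its labeling $l:X\to\{0,1\}$ is arbitrary, and a query reveals one value of $l$. A *clustering* $\pi$ is a partition of $X$ into *cells*, and $\pi(x)$ denotes the cell of $x$. Define

$$\nu_\pi(x,x')=\frac{\mu(x)\mu(x')}{\mu(\pi(x))}\,\mathbf 1[x'\in\pi(x)].$$

This is a symmetric distribution on pairs, and both of its marginals are $\mu$.

**Definition 1 (Impurity)** *The impurity of $\pi$ is $G(\pi)=\Pr_{(x,x')\sim\nu_\pi}[l(x)\ne l(x')]$.*

This is the Gini impurity. To *propagate labels along $\pi$*, draw a representative $z_C\sim\mu(\cdot\mid C)$ in each cell $C$ and set $g(x)=l(z_{\pi(x)})$. The expected error of $g$ on the pool is exactly $G(\pi)$. If $\eta$ is the least error of a labeling that is constant on the cells of $\pi$, then $\eta\le G(\pi)\le2\eta$.

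**Active selection** A selection procedure receives a pool and a list $\pi_1,\dots,\pi_T$ of clusterings with at most $K$ cells each, where $K,T\ge2$. It queries labels sequentially and returns a member $\hat\pi$ of the list. We write $\nu_t=\nu_{\pi_t}$, $G_t=G(\pi_t)$ and $G^*=\min_tG_t$.

**Definition 2** *The selection complexity $m^{\rm sel}(K,T,\epsilon)$ is the infimum, over procedures that guarantee $\mathbb E\,G(\hat\pi)\le2G^*+\epsilon$ on all such inputs, of the worst-case expected number of queries.*

Guarantees with constant probability follow by applying Markov's inequality to $G(\hat\pi)-G^*$.

**Probabilistic Lipschitzness** Let $P=(P_{\mathcal X},l)$ be a distribution with deterministic labels on a domain $\mathcal X$, and let $\mathrm{Err}_P(h)=\Pr[h(x)\ne l(x)]$. A *representation* is a measurable map $f:\mathcal X\to[0,1]^d$.

**Definition 3** *$P$ is $\phi$-Lipschitz under $f$ if, for all $\lambda>0$,*

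$$\Pr_{x\sim P_{\mathcal X}}\Big[\Pr_{x'\sim P_{\mathcal X}}\big[l(x)\ne l(x')\text{ and }\|f(x)-f(x')\|<\lambda\big]>0\Big]\le\phi(\lambda).$$

When $f$ is the identity, this is the definition of Urner et al. (2013).

## 4. The COSEL Selection Procedure

To judge many clusterings with few labels, we need one set of queries that has collisions in the cells of all of them. Light cells are the obstacle. They must be sampled densely, and each candidate may have its light cells in a different place.

We use a reference clustering to get around this. Wherever its propagated labels are correct, one query stands in for a whole reference cell, so dense sampling is needed only where those labels are wrong. On most of that set, a constant number of candidates together have cells at least as light as those of any other given candidate. It suffices to sample densely for this small *committee*.

### 4.1. The algorithm

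Let $\tau_t(x)=1/\mu(\pi_t(x))$ and $\tau_I=\max_{t\in I}\tau_t$. Note that $\sum_x\mu(x)\tau_t(x)$ is the number of cells of $\pi_t$. The committee comes from the following special case of Theorem 1 of Jiang et al. (2020).

**Lemma 4** *Let each of $v$ voters give a positive score to each of $T$ candidates, and let $J\ge1$ be an integer. There is a nonempty set $I$ of at most $J$ candidates such that, for every candidate $t$, at most $32v/J$ voters score $t$ strictly higher than every member of $I$.*

---

**Algorithm 1** COSEL selection procedure

**Input:** pool $(X,\mu)$, clusterings $\pi_1,\dots,\pi_T$, parameters $\gamma\in(0,1]$ and $R$

Set $\alpha=\gamma/48$, $J=\lceil32/\alpha\rceil$ and $\pi=\pi_1$.

**for** $N=2,4,\dots,2^R$ **do**

1. Draw representatives $z_C$ for the cells of $\pi$, without querying them. Let $g(x)=l(z_{\pi(x)})$.
2. Draw $x_1,\dots,x_N$ i.i.d. from $\mu$. Query $l(x_i)$ and $g(x_i)$.
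3. Choose $I$ as in Lemma 4, where the voters are the indices $i$ with $l(x_i)\ne g(x_i)$ and the scores are $\tau_t(x_i)$. Let $B_t=\{x:\tau_t(x)>\tau_I(x)\}$.
4. Compute the estimates $\hat G_t$ of (1) below.
5. Replace $\pi$ by a candidate with the least estimate.

**Return:** $\pi$

---

We now describe Step 4. A *unit* is either a point of $X$ or a cell of the reference clustering $\pi$. The label of a cell unit $C$ is $l(C)=l(z_C)$. Define rates

$$r_x=N\mu(x),\qquad q_u=\begin{cases}N\mu(u)\,(1+\tau_I(u)/K)&\text{if $u$ is a point,}\\ N\,(\mu(u)+1/K)&\text{if $u$ is a cell.}\end{cases}$$

Draw independent counts $\zeta_x\sim\mathrm{Poisson}(r_x)$ for all points and $\xi_u\sim\mathrm{Poisson}(q_u)$ for all units. Query every point and unit with a positive count.

Candidate $t$ represents a point $x'$ by the unit $u_t(x')$, which is the cell $\pi(x')$ if $x'\in B_t$ and the point $x'$ itself otherwise. Set

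$$a_t(x,u)=\mathbf 1[l(x)\ne l(u)]\sum_{x':\,u_t(x')=u}\nu_t(x,x'),\qquad \hat G_t=\sum_{x,u}a_t(x,u)\frac{\zeta_x\,\xi_u}{r_x\,q_u}.\tag{1}$$

Computing $\hat G_t$ requires only queried labels. For fixed $\gamma$, the committee can be found by exhaustive search in time polynomial in $T$ and $N$. We have not tried to optimize constants or running time.

### 4.2. Error-bound

Write $\beta(N)=K/N^2+2/N$ and $A=3(J+1)+1/\alpha$, so that $A=O(1/\gamma)$.

**Theorem 5** *For every pool and every labeling, the output of COSEL satisfies*

$$\mathbb E\,G(\hat\pi)\le(1+\gamma)G^*+2A\,\beta(2^R)\ln T.$$

We use two standard facts. If $\theta>0$ and $\mathbb Ee^{\theta Z_i}\le1$ for $i=1,\dots,M$, then Jensen's inequality gives

$$\mathbb E\max_iZ_i\le(\ln M)/\theta.\tag{2}$$

If $\hat\mu$ is the empirical measure of $N$ i.i.d. draws from any distribution $\mu$, then $\mathbb Ee^{-N\hat\mu(D)}\le e^{-N\mu(D)/2}$ for every set $D$. Hence, for $M$ fixed sets $D$,

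$$\mathbb E\max_D\big(\mu(D)-2\hat\mu(D)\big)\le2(\ln M)/N.\tag{3}$$

We also need a Poisson version of Janson's inequality, which is proved in the appendix.

**Lemma 6** *Let $Z=\sum_{x,u}a(x,u)\zeta_x\xi_u/(r_xq_u)$, with $a\ge0$ and independent Poisson counts as above. Suppose that for all $x,u$,*

$$\frac{a(x,u)}{r_xq_u}+\frac{\sum_{u'}a(x,u')}{r_x}+\frac{\sum_{x'}a(x',u)}{q_u}\le\beta.$$

*Then $\mathbb Ee^{-\theta Z}\le\exp\big(-\theta(1-\theta\beta/2)\,\mathbb EZ\big)$ for all $\theta\ge0$.*

**Proof of Theorem 5** Consider one round, with size $N$ and a fixed reference $\pi$. Let $W=\{x:g(x)\ne l(x)\}$ and $\Delta=\max_t\mu(W\cap B_t)$.

We first bound $\Delta$. Given the representatives, there are at most $T^{J+1}$ sets of the form $W\cap\{\tau_t>\tau_I\}$ with $1\le|I|\le J$. Let $\hat\mu$ be the empirical measure from Step 2. The committee satisfies $\hat\mu(W\cap B_t)\le\alpha\hat\mu(W)$ for all $t$, and $\mathbb E\hat\mu(W)=G(\pi)$. By (3),

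$$\mathbb E\Delta\le2\alpha G(\pi)+2(J+1)(\ln T)/N.\tag{4}$$

Now condition on Steps 1–3. The mean of $\hat G_t$ is

$$\tilde G_t=\Pr_{(x,x')\sim\nu_t}\big[l(x)\ne l(u_t(x'))\big].$$

The labels $l(u_t(x'))$ and $l(x')$ differ only if $x'\in W\cap B_t$, and $x'$ has distribution $\mu$. Thus $|\tilde G_t-G_t|\le\Delta$.

Next we check that $a_t$ satisfies the condition of Lemma 6 with $\beta=\beta(N)$. Its row sums are at most $\mu(x)=r_x/N$, and its column sums are at most $\mu(u)\le q_u/N$. It remains to show that $a_t(x,u)\le r_xq_uK/N^2$.

- If $u$ is a cell, this follows from $a_t(x,u)\le\mu(x)$ and $q_u\ge N/K$.
- If $u$ is a point of $B_t$, then $a_t(x,u)=0$.
- If $u$ is a point outside $B_t$, then $a_t(x,u)\le\mu(x)\mu(u)\tau_t(u)\le\mu(x)\mu(u)\tau_I(u)\le r_xq_uK/N^2$.

Lemma 6 with $\theta=2\alpha/\beta$, together with (2), now gives

$$\mathbb E\max_t\big((1-\alpha)\tilde G_t-\hat G_t\big)\le\frac{\beta\ln T}{2\alpha}.$$

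Let $\hat t$ be the selected index and let $G_{t^*}=G^*$. Since $\hat G_{\hat t}\le\hat G_{t^*}$, we get $(1-\alpha)\mathbb E\tilde G_{\hat t}\le\tilde G_{t^*}+\beta\ln T/(2\alpha)$. Using $1/(1-\alpha)\le1+2\alpha\le2$, we obtain

$$\mathbb EG_{\hat t}\le(1+2\alpha)G^*+3\Delta+\beta(\ln T)/\alpha.$$

We remove the conditioning and apply (4). If $e_i$ denotes the expected impurity after round $i$, the result is

$$e_i\le(1+\gamma/24)\,G^*+(\gamma/8)\,e_{i-1}+A\,\beta(2^i)\ln T.$$

The claimed bound is trivial for $i=0$, since $e_0\le1$. It follows for all $i$ by induction, because $\beta(2^{i-1})\le4\beta(2^i)$ and $\gamma/24+\gamma(1+\gamma)/8\le\gamma$. ■

### 4.3. Bound on the number of queries

**Theorem 7** *Let $\gamma,\epsilon\in(0,1]$, and let $R\ge0$ be the least integer with $2A\beta(2^R)\ln T\le\epsilon$. Then $\mathbb EG(\hat\pi)\le(1+\gamma)G^*+\epsilon$, and the expected number of queries of COSEL is*

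$$O\Big(\gamma^{-3/2}\sqrt{\frac{K\ln T}{\epsilon}}+\gamma^{-2}\,\frac{\ln T}{\epsilon}\Big).$$

**Proof** Step 2 makes at most $2N$ queries. In Step 4, the rates $r_x$ sum to $N$. The rates of the point units sum to at most $(1+J)N$, since $\sum_x\mu(x)\tau_I(x)\le JK$. The rates of the cell units sum to at most $2N$.

A round therefore costs at most $(J+6)N$ queries in expectation, and all rounds together cost at most $2(J+6)2^R$. By minimality of $R$, we have $2^R\le2\max\{\sqrt{4AK\ln T/\epsilon},\ 8A\ln T/\epsilon\}$. The error bound is Theorem 5. ■

### 4.4. Bounds for small families

When there are few candidates, we can avoid any dependence on the number of cells.

**Theorem 8** *For $\gamma,\epsilon,\delta\in(0,1)$, there is a procedure whose estimates satisfy $|\hat G_t-G_t|\le\gamma G_t+\epsilon$ for all $t$ simultaneously, with probability at least $1-\delta$. Its expected number of queries is $O_\gamma\big((T+1/\epsilon)\ln T\,\ln(T/\delta)\big)$.*

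The procedure is built from a *probe*, which gives an unbiased estimate of every impurity and pays mainly for the label changes it finds. Let $L=\lceil\log_2T\rceil$. Pad the list to length $2^L$ with copies of the clustering into singletons, whose impurity is zero.

One step of a *walk* from $x$ draws a uniform index $t$ and moves to a point drawn from $\mu(\cdot\mid\pi_t(x))$. Generating a walk needs no labels. Call a walk *odd* if its endpoints have different labels. Exactly one half of an odd walk of length $2^j\ge2$ is odd. So $j$ bisection queries lead to a single odd step, and we call the index of that step the *culprit*. Reversing a walk does not change its culprit.

A probe does the following, independently for each $j=0,\dots,L$.

1. Draw $x\sim\mu$. If $j<L$, run one test walk of length $2^j$ from $x$, and continue only if it is odd.
2. Run $2^{L-j}$ fresh walks of length $2^j$ from $x$, and find the culprits of the odd ones.

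Let $Y_t$ be the total number of times that $t$ is found as a culprit in Step 2.

**Lemma 9** *Let $\kappa(\theta)=\exp(e^\theta-1)-1$. Then $\mathbb EY_t=G_t$, and $\mathbb Ee^{\theta Y_t}\le e^{\kappa(\theta)G_t}$ for all real $\theta$. A probe makes at most $2(L+1)(1+\sum_tG_t)$ queries in expectation.*

**Proof** Let $h_{j,t}(x)$ be the probability that a walk of length $2^j$ from $x$ is odd with culprit $t$, and let $h_j=\sum_th_{j,t}$. Put $v_{j,t}=2^{L-j}\,\mathbb E_\mu[h_{j,t}]$. Then $v_{0,t}=G_t$.

Consider a walk of length $2^{j+1}$ started from $\mu$. Each $\nu_t$ is symmetric with marginals $\mu$. Hence the midpoint has distribution $\mu$, and given the midpoint, the second half and the reversed first half are independent walks from it. The whole walk is odd with culprit $t$ exactly when one half is odd with culprit $t$ and the other half is not odd. Therefore

$$\mathbb E_\mu[h_{j+1,t}]=2\,\mathbb E_\mu[h_{j,t}(1-h_j)],$$

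or equivalently

$$v_{j,t}-v_{j+1,t}=2^{L-j}\,\mathbb E_\mu[h_j\,h_{j,t}].$$

For $j<L$, the right side is the expected contribution of scale $j$ to $Y_t$. Scale $L$ contributes $v_{L,t}$. The sum telescopes to $G_t$. The identity also shows that $v_{j,t}\le G_t$.

A walk can have culprit $t$ only if it uses index $t$, so $h_{j,t}\le2^{j-L}$. Given $x$ and the test walk, the contribution of scale $j$ is thus binomial with some mean $a\in[0,1]$. Its conditional moment generating function is at most $e^{a(e^\theta-1)}$, which is at most $1+a\kappa(\theta)$ by convexity in $a$. Taking expectations and multiplying over the independent scales proves the second claim.

Starting points, test walks and the endpoint at scale $L$ cost at most $2(L+1)$ queries. At each scale $j<L$, the expected number of endpoints of fresh walks is $2^{L-j}\mathbb E_\mu[h_j]=\sum_tv_{j,t}\le\sum_tG_t$. The expected number of bisections is $\sum_tG_t$, and each costs at most $L$ queries. ■

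To obtain Theorem 8, we repeat the probe and retire a candidate once it has been the culprit a logarithmic number of times. Each candidate is then charged only polylogarithmically many queries, whatever its impurity. The details are in the appendix.

## 5. Using COSEL for Active Learning

We first show that no selection procedure does substantially better than these two. We then combine selection with label propagation.

### 5.1. Optimality of the selection bounds

**Theorem 10** *Let $\epsilon\le1/256$ and $KT\ge1/\epsilon$. Put $\Lambda=\ln(K/\epsilon)$ and*

$$F=\min\Big\{T+\frac1\epsilon,\ \ \sqrt{\frac{K\ln T}{\epsilon}}+\frac{\ln T}{\epsilon}\Big\}.$$

*Then $cF/\Lambda\le m^{\rm sel}(K,T,\epsilon)\le CF\Lambda^2$ for universal constants $c,C>0$. The lower bound holds even if $G^*=0$ is promised.*

The condition $KT\ge1/\epsilon$ excludes only the case in which one can query a point in every cell of every candidate with fewer than $1/\epsilon$ labels.

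The hard instances are assembled from *blocks*. A block is a pool with uniform weights, together with a jointly random labeling and *secret*. It is *$N_0$-hard* if every procedure with at most $N_0$ queries guesses the secret wrongly with probability at least $1/4$. It is enough to verify this for deterministic procedures.

A *needle block* has $q$ points, divided into groups of size at most $q/2$. One uniformly random point has label 1, and the secret is its group. This block is $q/4$-hard: as long as it sees only zeros, a deterministic procedure queries a fixed set of at most $q/4$ points and names a fixed group.

A *plane block* is the affine plane $\mathbb F_q^2$ with a set $D\subseteq\mathbb F_q$ of slopes. The secret is a uniform slope $s\in D$. Each line of slope $s$ is independently labeled 1 with probability $p$, and 0 otherwise. The next lemma is proved in the appendix.

**Lemma 11** *Let $q$ be a power of two, $4\le T_0\le q$ and $p\in(0,1)$. For some set $D$ of $T_0$ slopes, the plane block is $N_0$-hard with*

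$$N_0=\min\Big\{\frac{\sqrt{q/p}}{32},\ \frac{T_0}{4\log_2q}\Big\}.$$

*If $T_0=q$, the second term can be dropped.*

**Proof of Theorem 10** *1. Upper bound:* If the second term attains the minimum in $F$, use Theorem 7 with $\gamma=1$. Otherwise $T\le\sqrt{K\ln T/\epsilon}+\ln T/\epsilon$, which forces $\ln T=O(\Lambda)$. In that case apply Theorem 8 with parameters $(1/3,\epsilon/4,\epsilon/4)$ and return the candidate with the least estimate. Its impurity is at most $2G^*+3\epsilon/4$, except with probability $\epsilon/4$.

*2. Lower bound:* Take $b$ independent copies of an $N_0$-hard block, with equal weights. Let $Q_i$ be the number of queries that a procedure makes in copy $i$. We can simulate the other copies and abort if $Q_i$ would exceed $N_0$. So the guess for copy $i$ is wrong with probability at least $1/4-\mathbb EQ_i/N_0$. Averaging over $i$ gives the following.

(∗) *With at most $bN_0/8$ expected queries, the expected fraction of wrong guesses is at least $1/8$.*

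We apply (∗) in three constructions. In each, the selected clustering determines the guesses, and $G^*=0$.

(a) *A bound of $\Omega(1/\epsilon)$.* Take one needle block with $q=2\lfloor1/(32\epsilon)\rfloor$ points. Since $KT\ge1/\epsilon$, it can be divided into at most $T$ groups of size at most $\min\{K-1,q/2\}$. For each group, form the clustering that splits this group into singletons and keeps all other points in one cell. A wrong guess has impurity at least $1/q\ge16\epsilon$. By (∗), expected impurity $\epsilon$ requires more than $q/32$ queries.

(b) *A bound of $\Omega(b/\epsilon)$ if $\epsilon^{-b}\le T$.* Take $b$ needle blocks with the same $q$ and with singleton groups. For each of the $q^b$ ways to choose one point per block, form the two-cell clustering that separates the chosen points from the rest. If a fraction $\vartheta$ of the choices is wrong, the large cell has minority mass $\vartheta/q$, so the impurity is at least $16\epsilon\vartheta$. By (∗), more than $bq/32$ queries are required.

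(c) *A bound of $bN_0/8$, with $N_0$ as in Lemma 11, if $p=64\epsilon$, $q\ge1/\epsilon$, $bq\le K$ and $T_0^b\le T$.* Take $b$ plane blocks. A candidate chooses a slope in each plane and has the corresponding lines as its cells. Let $\hat p$ be the fraction of positive points in a plane. Lines of different slopes meet in exactly one point, so a wrong slope has impurity $2\hat p(1-\hat p)$ within that plane.

Since $pq\ge64$, Chebyshev's inequality gives $\hat p\in[p/2,3p/2]$ with probability at least $15/16$. In that case $2\hat p(1-\hat p)\ge p/2$, as $p\le1/4$. By (∗), with at most $bN_0/8$ queries the expected impurity is at least $(1/8-1/16)\,p/2=2\epsilon$.

It remains to choose parameters. First suppose that $T\le K/\epsilon$. Then

$$F\le\Lambda\Big(\frac1\epsilon+\min\big\{T/\Lambda,\sqrt{K/\epsilon}\big\}\Big).$$

Construction (a) accounts for the first summand. It also accounts for the second if $K<2/\epsilon$ or $T<4$. Otherwise, use (c) with $b=1$, a power of two $q\in(K/2,K]$, and $T_0=\min\{T,q\}$.

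Now suppose that $T>K/\epsilon$, and let $b=\lfloor\ln T/\Lambda\rfloor\ge1$. Then $(K/\epsilon)^b\le T$ and

$$F\le2\Lambda\big(b/\epsilon+\sqrt{Kb/\epsilon}\big).$$

Construction (b) accounts for the first summand, and also for the second if $K/b<2/\epsilon$. Otherwise, use (c) with a power of two $q\in(K/(2b),K/b]$ and $T_0=q$. This gives $\Omega(b\sqrt{q/\epsilon})=\Omega(\sqrt{Kb/\epsilon})$. ■

**Remark 12** *Interaction is essential. A procedure that fixes all its queries in advance can need $\Omega(\sqrt K/\epsilon)$ of them, with $T\le K/\epsilon$.*

To see this, take $B=\lfloor1/(256\epsilon)\rfloor$ planes of order $q\ge256$. A uniformly random one is a plane block with $p=1/4$ and $T_0=q$, and the others are labeled 0. A candidate splits one plane into parallel lines and keeps the other planes in one cell.

In expectation, a $1/B$ fraction of the queries falls in the relevant plane. So with at most $BN_0/8$ queries, the slope is wrong and $\hat p\in[1/8,3/8]$ with probability at least $1/16$. The impurity is then at least $1/(8B)$, whichever plane is named. Hence the expected impurity is at least $2\epsilon$.

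### 5.2. Label savings

Let $\mathcal F$ be a family of $T$ representations. Level $kd$ of the dyadic spatial tree consists of $K=2^{kd}$ cubes of side $2^{-k}$, and each $f\in\mathcal F$ pulls these back to a partition of $\mathcal X$. Consider the following learner.

1. Draw an unlabeled sample of size $m=\lceil4(K+\ln T)/\epsilon\rceil$.
2. Run COSEL on the $T$ induced clusterings, with $\gamma=1$ and accuracy $\epsilon/4$.
3. Give each cell of the selected partition of $\mathcal X$ the label of a fresh random representative from the sample. Cells without sample points get label 0.

**Theorem 13** *In expectation, this learner makes at most*

$$K+O\Big(\sqrt{\frac{K\ln T}{\epsilon}}+\frac{\ln T}{\epsilon}\Big)$$

*queries. If $P$ is $\phi$-Lipschitz under some $f\in\mathcal F$, its output $h$ satisfies $\mathbb E\,\mathrm{Err}_P(h)\le2\phi(2^{1-k}\sqrt d)+\epsilon$.*

**Proof** The query bound is Theorem 7 plus one query per cell.

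Let $\lambda=2^{1-k}\sqrt d$, which exceeds the diameter of the cubes. Call a cell of $f$ *mixed* if both labels have positive probability in it. Every point of a mixed cell belongs to the event in Definition 3, so the mixed cells have total probability at most $\phi(\lambda)$. Almost surely, all other cells are pure on the sample. A cell contributes at most half its weight to the impurity, so $\mathbb EG^*\le\phi(\lambda)/2$.

By Theorem 7, the expected error of $h$ on the sample is at most $\phi(\lambda)+\epsilon/4$. The output belongs to a fixed class of at most $T2^K$ classifiers. Applying (3) to their error sets gives

$$\mathbb E\,\mathrm{Err}_P(h)\le2\phi(\lambda)+\frac\epsilon2+\frac{2\ln(T2^K)}{m}\le2\phi(\lambda)+\epsilon.\qquad■$$

For polynomial PL functions, this determines the label complexity up to one logarithm.

**Theorem 14** *Fix $d\ge2$ and $n>0$, let $\phi(\lambda)=\min\{1,\lambda^n\}$, and let $\epsilon\le1/256$. Consider learning to expected error $\epsilon$ when $P$ is $\phi$-Lipschitz under an unknown member of $\mathcal F$.*

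*1.) For every family of $T$ representations, $O(\epsilon^{-d/n}+\ln T/\epsilon)$ expected queries suffice.*

*2.) If $T\ge1/\epsilon$, there are a domain and a family of at most $T$ representations for which every active learner needs $\Omega\big(\epsilon^{-d/n}+\frac{\ln T}{\epsilon\ln(1/\epsilon)}\big)$ expected queries.*

**Proof** *1. Upper bound:* Apply Theorem 13 with accuracy $\epsilon/3$ and the least $k$ such that $\phi(2^{1-k}\sqrt d)\le\epsilon/3$. Then $K=O(\epsilon^{-d/n})$, and $\sqrt{K\ln T/\epsilon}\le K+\ln T/\epsilon$.

*2. Lower bound:* It suffices to prove each term separately. For the first, we adapt the grid of Urner et al. (2013, Theorem 12). Let $f$ be the identity and put mass $1-8\epsilon$ on the origin. Spread the rest uniformly on a grid of spacing $(8\epsilon)^{1/n}$ in $[3/4,1]^d$. The grid has $M=\Omega(\epsilon^{-d/n})$ points, all at distance more than 1 from the origin, so every labeling is $\phi$-Lipschitz. Under independent fair labels, a learner with at most $M/2$ expected queries has expected error at least $2\epsilon$.

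For the second term, let the domain be the pool of construction (b), with the uniform marginal and $b=\lfloor\ln T/\ln(1/\epsilon)\rfloor$. Represent each two-cell clustering by mapping its cells to two points at distance 1. Then $P$ is $\phi$-Lipschitz under the representation of the pure clustering. A classifier that is correct on a whole block identifies its needle. By (∗), a learner with at most $bq/32$ expected queries has expected error at least $1/(8q)\ge2\epsilon$. ■

For comparison, the bound of Urner et al. (2013) for NN $\circ$ PLAL with a *known* representation is of order $\epsilon^{-d/n-n/(n+d)}$. The exponent $d/n$ is elementary in that case, since it comes from one query per cell. The content of Theorem 14 is that this exponent survives when the representation is unknown. If $\ln T=o(\epsilon^{1-d/n})$, the learner uses only $(1+o(1))K$ labels in total. We do not know whether the lower-order selection cost can be reduced further under a polynomial PL promise.

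**Remark 15** *Suppose the label depends on $k$ of $D$ Boolean features, under an arbitrary marginal. Take $K=2^k$ and $T=\binom Dk$ in the proof of Theorem 13. Before any propagation, COSEL has found $k$ features that support a classifier of expected error at most $\epsilon$, using $O(\sqrt{2^k\ln T/\epsilon}+\ln T/\epsilon)$ labels. Passive feature selection needs $\Theta((\sqrt{2^k\ln T}+\ln T)/\epsilon)$ examples (Beretta et al., 2025).*

## Appendix

### Proof of Lemma 6

We follow the argument of Janson (1990). Let $\psi(\theta)=\mathbb Ee^{-\theta Z}$. Increasing both $\zeta_x$ and $\xi_u$ by one increases $Z$ by

$$D_{xu}=\frac{a(x,u)}{r_xq_u}+\frac1{r_x}\sum_{u'}a(x,u')\frac{\xi_{u'}}{q_{u'}}+\frac1{q_u}\sum_{x'}a(x',u)\frac{\zeta_{x'}}{r_{x'}}.$$

By assumption, $\mathbb ED_{xu}\le\beta$. A Poisson variable $\zeta$ with mean $r$ satisfies $\mathbb E[\zeta f(\zeta)]=r\,\mathbb Ef(\zeta+1)$. Applying this to $\zeta_x$ and to $\xi_u$ gives

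$$-\psi'(\theta)=\sum_{x,u}a(x,u)\,\mathbb E\big[e^{-\theta Z}e^{-\theta D_{xu}}\big].$$

Both factors are nonincreasing functions of the independent counts. By Harris's inequality, the expectation of their product is at least the product of their expectations, and hence at least $\psi(\theta)(1-\theta\beta)$. Since $\sum_{x,u}a(x,u)=\mathbb EZ$, we get $-(\ln\psi)'(\theta)\ge(1-\theta\beta)\,\mathbb EZ$. Integrating from 0 proves the lemma. ■

### Proof of Theorem 8

Let $V=\lceil C_\gamma\ln(2T/\delta)\rceil$ for a sufficiently large constant $C_\gamma\ge2/\gamma$. Run probes repeatedly, and let $\rho_t$ be the first probe after which the total count of $t$ is at least $V$. From then on, replace $\pi_t$ by the clustering into singletons.

Stop after $R=\lceil V/\epsilon\rceil$ probes. Output $\hat G_t=V/\rho_t$ if $\rho_t\le R$, and $\hat G_t=0$ otherwise. For the analysis we let the probes continue forever, so that $|\hat G_t-V/\rho_t|\le\epsilon$. If $G_t=0$, the output is 0 almost surely, so assume $G_t>0$.

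Lemma 9 holds for every list of clusterings, and so it holds for each probe conditionally on the past. If $S_t(r)$ is the total count of $t$ after $r$ probes, then

$$\exp\big(\theta S_t(r\wedge\rho_t)-\kappa(\theta)G_t\,(r\wedge\rho_t)\big)$$

is a supermartingale for every real $\theta$. For $\theta>0$ and integers $r\ge0$, Markov's inequality gives

$$\Pr[\rho_t\le r]\le e^{-\theta V+r\kappa(\theta)G_t},\qquad\Pr[\rho_t>r]\le e^{\theta V+r\kappa(-\theta)G_t}.\tag{5}$$

Take $r=\lfloor(1-\gamma/2)V/G_t\rfloor$ in the first bound and $r=\lceil(1+\gamma/2)V/G_t\rceil$ in the second. Since $\kappa(\theta)=\theta+O(\theta^2)$, there is a $\theta>0$, depending only on $\gamma$, for which both probabilities are at most $e^{-\gamma\theta V/4}$. For large $C_\gamma$ this is at most $\delta/(2T)$.

Outside these two events, and because $V\ge2/\gamma$, we have

$$(1-\gamma/2)V/G_t<\rho_t\le(1+\gamma)V/G_t.$$

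This implies $|V/\rho_t-G_t|\le\gamma G_t$. A union bound over $t$ proves the accuracy claim.

For the cost, use the second bound in (5) with $\theta=1$. As $\kappa(-1)<-0.4$,

$$\mathbb E\rho_t\le1+\int_0^\infty\min\{1,e^{V-0.4rG_t}\}\,dr=1+\frac{2.5(V+1)}{G_t}.$$

By Lemma 9, the expected number of queries is at most

$$2(L+1)\Big(R+\sum_{t:\,G_t>0}G_t\,\mathbb E\rho_t\Big)=O\big(LV(1/\epsilon+T)\big).\qquad■$$

### Proof of Lemma 11

Say that a labeled set of points *refutes* a slope if two of its points with opposite labels lie on a line of that slope. Call a labeled set *sparse* if it has at most $N_0$ points, of which at most $4pN_0$ are positive. A sparse set refutes at most $4pN_0^2\le q/256$ slopes.

We first find a set $D$ such that every sparse set refutes fewer than $T_0/4$ of its members. If $T_0=q$, then $D=\mathbb F_q$ works. Otherwise choose $D$ uniformly among the sets of $T_0$ slopes. A fixed sparse set refutes at least $T_0/4$ members with probability at most $2^{T_0}256^{-T_0/4}=2^{-T_0}$. The number of sparse sets is at most

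$$(2q^2+1)^{N_0}\le q^{3N_0}\le2^{3T_0/4}.$$

So a suitable $D$ exists.

Fix a deterministic procedure with at most $N_0$ queries, none of them repeated. Let $P_0$ be the distribution of its transcript when each *point* is independently labeled 1 with probability $p$. Under $P_0$, the expected number of positive answers is at most $pN_0$. Hence the transcript is sparse with probability at least $3/4$.

Let $P_s$ be the distribution of the transcript in the plane block with secret $s$. The probability $P_0(\omega)$ of a transcript $\omega$ has one factor, $p$ or $1-p$, for each queried point. If $\omega$ does not refute $s$, then $P_s(\omega)$ keeps just one of these factors for each line of slope $s$ that was queried. Thus $P_s(\omega)\ge P_0(\omega)$.

For a sparse transcript, at least $3T_0/4-1\ge T_0/2$ slopes in $D$ are neither refuted nor guessed. The probability of a wrong guess is therefore at least

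$$\frac1{T_0}\sum_{\omega\text{ sparse}}\frac{T_0}{2}\,P_0(\omega)\ge\frac38.\qquad■$$
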